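# A Short Proof of Fixed-Parameter Tractability for Multicommodity Demand Flow in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier showed that Multicommodity Demand Flow on a tree with $n$ nodes and $m$ flows can be solved in $O(2^k\cdot mn)$ time when at most $k$ input flows pass through any node. We give a short, self-contained proof without case distinctions. Flows are eliminated one at a time, deepest first, and the tree enters the analysis through one observation on intersecting paths. The resulting running time is $O(2^k\cdot(m+n))$. As in the original bound, arithmetic operations have unit cost.

**Keywords.** Graph algorithms, exact algorithms, fixed-parameter tractability, unsplittable flow, variable elimination.

## 1 Introduction

In a tree network there is only one way to connect two nodes, but deciding which connections to serve can still be hard. Multicommodity Demand Flow in Trees (MDFT) asks for a most profitable selection of flows whose demands respect the edge capacities. It is NP-hard even when all demands and profits equal one [4].

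Fixed-parameter algorithms solve such problems exactly, with a running time whose superpolynomial part depends only on a parameter. Guo and Niedermeier [6] gave such an algorithm for MDFT. Its parameter $k$ is the largest number of input flows through a node, and it takes $O(2^k\cdot mn)$ time for $n$ nodes and $m$ flows. Most of their proof concerns how to combine partial solutions for subtrees that share flows.

We prove their theorem without forming such partial solutions. We write the profits and capacity constraints as a sum of small tables and maximize over one flow at a time. This is correct in every order, and a short lemma shows that one natural order keeps all tables small. Each table is used at most once, which gives the stronger bound $O(2^k\cdot(m+n))$ in the same unit-cost model. The elimination step and the order are both classical (see Sect. 2). Our contribution is the direct proof obtained by combining them.

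## 2 Problem Definition and Previous Results

The MDFT problem is the following.

**Input:** A tree $T=(V,E)$ with integer edge capacities $c(e)>0$, and a collection $F$ of *flows*. Each flow $f$ is the path between two distinct nodes and has an integer demand $d(f)>0$ and a real profit $p(f)>0$.

**Task:** Find a routable subset of $F$ with maximum total profit.

A subset is *routable* if, for every edge $e$, its flows using $e$ have total demand at most $c(e)$. Let $F_v$ be the set of flows containing node $v$, possibly as an endpoint. Put $n:=|V|$, $m:=|F|\ge 1$, and $k:=\max_{v\in V}|F_v|$. As in [6], flows are given as paths, and an arithmetic operation or table access takes constant time. For approximation results, see [2,4].

The algorithm of Guo and Niedermeier [6] initializes the leaf edges and then treats three cases: nodes with one child, with two children, and with more. It condenses the child tables, subtracts the profit of flows counted in two subtrees, and inserts nodes to make the tree binary.

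A second route is through treewidth. The sets $F_v$ form a tree decomposition of the graph in which two flows are adjacent if they share an edge. One can therefore adapt dynamic programs for integer programs of bounded treewidth, such as the feasibility algorithm of Jansen and Kratsch [7, Proposition 2 and Theorem 3]. That proof first normalizes the decomposition and then treats five types of nodes.

The elimination step used below is the nonserial dynamic programming of Bertelè and Brioschi [1], also known as bucket elimination [3]. Shcherbina [8] surveys its use for constrained 0/1 optimization. Our order is the standard perfect elimination order for intersection graphs of subtrees of a tree, which are the chordal graphs [5]. Garg, Vazirani, and Yannakakis [4] also process flows in this order in their approximation algorithm. We are not aware of an earlier proof of the theorem of [6] along these lines. No result from any of these works is assumed below.

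## 3 The Algorithm

We first express MDFT as the maximization of a sum. Then we give the algorithm and its one lemma, and finally we prove the theorem.

### 3.1 Conventions and Basic Tools

Root $T$ arbitrarily. The *top* of a flow is its node closest to the root. It lies on the path from each node of the flow to the root.

Give each flow $f$ a variable $x_f\in\{0,1\}$, where $x_f=1$ means that $f$ is selected. A *term* with *scope* $S\subseteq F$ is a table containing a value in $\mathbb R\cup\{-\infty\}$ for every assignment to the variables $x_f$ with $f\in S$. We start with the following terms.

- For each flow $f$, the term $p(f)\,x_f$ with scope $\{f\}$.
- For each edge $e$, a term whose scope consists of the flows using $e$. Its value is $0$ if the *load* $\sum_{f\text{ uses }e}d(f)\,x_f$ is at most $c(e)$, and $-\infty$ otherwise.

The sum of these terms is the profit of the selected set if that set is routable, and $-\infty$ otherwise. Since the empty set is routable, the assignments maximizing the sum are exactly the optimal solutions of MDFT.

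### 3.2 Elimination Algorithm

Process the flows in order of nonincreasing depth of their tops, breaking ties arbitrarily. For each flow $f$, do the following.

> **Eliminate $f$.** Replace the terms $t_1,\dots,t_s$ whose scopes contain $f$ by the single term
> $$t:=\max_{x_f\in\{0,1\}}\,(t_1+\dots+t_s).$$
> Its scope is the union of their scopes, with $f$ removed. For each entry of $t$, record a value of $x_f$ attaining the maximum.

The scope of $t$ contains only flows that come after $f$. Once all flows are eliminated, go through them in reverse order. Set each $x_f$ to the value recorded for the choices already made, and output $\{f\mid x_f=1\}$.

**Lemma 1** *For every term that occurs, the flows in its scope pass through a common node. In particular, every scope has at most $k$ flows.*

**PROOF.** This holds for the initial terms. Consider the term created by eliminating $f$, and let $g$ be a flow in its scope. Then $f$ and $g$ were together in the scope of an earlier term, so by induction they share a node $z$. From $z$, both flows climb toward the root until they reach their tops. Since $g$ comes after $f$, it climbs at least as high as $f$. Hence every such $g$ passes through the top of $f$. □

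### 3.3 Main Result

**Theorem 2** *MDFT can be solved in $O(2^k\cdot(m+n))$ time with unit-cost arithmetic, where $k=\max_{v\in V}|F_v|$. In particular, it can be solved in $O(2^k\cdot mn)$ time.*

**PROOF.** When $f$ is eliminated, let $r$ be the sum of the terms that are not replaced. Since $r$ does not involve $x_f$,
$$r+t=\max_{x_f\in\{0,1\}}\,(r+t_1+\dots+t_s),$$
and the recorded value of $x_f$ attains this maximum. Thus an assignment maximizing the new sum, extended by the recorded value, maximizes the old sum. After the last elimination no variable remains, so the empty assignment is a maximizer. By backward induction, the output maximizes the initial sum and therefore solves MDFT.

For the running time, note that the paths have at most $kn$ nodes in total. Finding the tops and initial scopes and bucket sorting the flows thus takes $O(kn+m)$ time. The reverse pass takes $O(km)$ time.

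Altogether $2m+n-1$ terms occur, and each is created once and replaced at most once. It suffices to show that each costs $O(2^k)$ time. Keep for every flow a list of the terms containing it in their scope. By Lemma 1, updating these lists and merging and matching scopes takes $O(k^2)=O(2^k)$ time per term.

To eliminate $f$, add $t_1,\dots,t_s$ one by one into a zero table indexed by the assignments to the union of their scopes. By Lemma 1 this table has $O(2^k)$ entries, and each entry of $t$ is the larger of two of them. To fill an edge term, or to add in a term $t_i$, enumerate the assignments with a binary counter, which flips $O(2^k)$ bits in total. A flip changes the load by one demand, and it changes the position of the matching entry of $t_i$ by a known power of two or not at all. Each flip therefore takes constant time, and each term costs $O(2^k)$ time.

Finally, $m+n\le 2mn$ gives the second bound. □

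## 4 Conclusion

The theorem of Guo and Niedermeier follows from one elimination rule and one observation on paths in a rooted tree. No profit is counted twice, because each starts in exactly one term. Node degrees play no role, so the tree needs no normalization and the proof needs no cases. For fixed $k$, the running time is linear in $m+n$.

The proof uses only that each flow is connected. It therefore applies unchanged when the flows are explicitly given subtrees of $T$. It does not improve the exponential factor $2^k$, a challenge posed in [6].
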